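# A SHORT PROOF OF KOGURE'S THEOREM ON OPTIMAL HISTOGRAM CELLS

Claude

*Autonomous unpublished manuscript*

Kogure (1987) found the leading term of the smallest mean integrated squared error (MISE) that a histogram can attain when its cells are arbitrary intervals. We give a short, self-contained proof. The risk of a bounded cell is written, apart from a negligible term, as an integral that can be minimized pointwise. Fatou's lemma then gives the lower bound and dominated convergence the upper bound. The density $f$ need only be locally absolutely continuous, with $f$ and $f'$ square integrable, so the original conditions on $f''$ can be dropped. The same argument shows that partitions of locally equisized cells are asymptotically optimal.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on an interval $I$, bounded or not. Write $F(C):=\int_C f$, let $F_n(C)$ be the proportion of the observations lying in $C$, and let $|C|$ be the width of $C$. A partition $Q$ of $I$ into finitely or countably many intervals, called cells, determines the histogram

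$$H_n(x\mid Q):=F_n(C)/|C|,\qquad x\in C\in Q.$$

We read $1/\infty$ as $0$, so the histogram vanishes on an unbounded cell. One-point cells make up a null set and are ignored. Since $nF_n(C)$ is binomial, the risk $\mathrm{MISE}(n,Q):=E\int_I(H_n(x\mid Q)-f(x))^2\,dx$ is given by

$$\mathrm{MISE}(n,Q)=\sum_{C\in Q}\int_C\Big(f-\frac{F(C)}{|C|}\Big)^2+\frac1n\sum_{C\in Q}\frac{F(C)(1-F(C))}{|C|}. \tag{1.1}$$

The first sum is the integrated squared bias and the second is the integrated variance.

Scott (1979) and Freedman and Diaconis (1981) minimized (1.1) asymptotically for cells of equal width. Kogure (1987) did so over all partitions, for twice continuously differentiable $f$ with $f,f',f''\in L_2$. His is the only complete proof of that result known to us. The constant can also be found by minimizing the approximate mean squared error separately at each point and integrating, a calculation due to Terrell and Scott; see Scott (1992, Chapter 3). Taken alone, that calculation does not cover cells that fail to shrink, nor does it control the accumulated errors of approximation. Our aim is to turn it into a proof without estimating those errors.

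Several ingredients are borrowed. The partitions of locally equisized cells are Kogure's. Describing a partition by its local density of cells is standard in quantization [Bennett (1948); for rigorous passages to the limit, Bucklew and Wise (1982) and Linder (1991)] and in approximation with free knots [Barrow and Smith (1978)]. The observation that a wide cell carries a fixed loss is also familiar there; Reznik (2026) is a recent instance. What we add is the exact form (3.4) of the risk of a cell and its use for both bounds.

Only one condition is imposed:

**(A)** $f$ is absolutely continuous on compact subintervals of $I$, and $f$ and $f'$ belong to $L_2(I)$.

Every density satisfying Kogure's conditions satisfies (A).

## 2. Asymptotic behaviour of the minimal MISE

Write $\mathscr P$ for the class of all partitions of $I$, and put

$$\kappa:=\tfrac32\,6^{-1/3},\qquad \gamma:=\kappa\int_I|f'(x)f(x)|^{2/3}\,dx.$$

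Under (A), Hölder's inequality shows that $\gamma$ is finite.

**THEOREM 1.** *If* (A) *holds, then*

$$\inf_{Q\in\mathscr P}\mathrm{MISE}(n,Q)=\gamma\,n^{-2/3}+o(n^{-2/3}). \tag{2.1}$$

This contains Theorem 1 of Kogure (1987). We obtain it from two propositions, beginning with the lower bound.

**PROPOSITION 1.** *If* (A) *holds, then*

$$\liminf_{n\to\infty}\ n^{2/3}\inf_{Q\in\mathscr P}\mathrm{MISE}(n,Q)\ge\gamma. \tag{2.2}$$

For the upper bound, let $w_n$ and $U_n$ be positive numbers with

$$w_n\to0,\qquad n^{1/3}w_n\to\infty,\qquad U_n/(n^{1/3}w_n)\to\infty, \tag{2.3}$$

and suppose that for each $n$ a partition of $I$ into intervals of width $w_n$, called blocks, is given. Let $\mathscr P(w_n,U_n)$ consist of the partitions obtained by cutting each block $\Delta$ into some number $k(\Delta)\le U_n$ of equal cells. These are the partitions of locally equisized cells.

**PROPOSITION 2.** *If* (A) *and* (2.3) *hold, then*

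$$\limsup_{n\to\infty}\ n^{2/3}\inf_{Q\in\mathscr P(w_n,U_n)}\mathrm{MISE}(n,Q)\le\gamma. \tag{2.4}$$

Suitable blocks always exist. Take $w_n=n^{-1/4}$ if $I$ is unbounded and $w_n=|I|/\lceil n^{1/4}\rceil$ otherwise, with $U_n=n^{1/6}$. Hence the two propositions prove Theorem 1. They also show that (2.1) holds with $\mathscr P(w_n,U_n)$ in place of $\mathscr P$. This is Kogure's Proposition 2, without its requirements $w_n=o(n^{-2/9})$ and $U_n=o(n^{1/3})$.

The original proof rests on expansions that are uniform over a class of partitions. For the lower bound it restricts the widths to at most $(n^{2/9}\log n)^{-1}$, bounds the remainder in the bias through $f''$, and then estimates the cost of refining an arbitrary partition into the restricted class. For the upper bound it uses a second uniform expansion, a four-case analysis of the numbers of cells, and two Riemann sum estimates from Freedman and Diaconis (1981). None of these steps is needed below, because we follow the cell containing one fixed point and need no rate of convergence there.

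## 3. Proofs

Besides Fatou's lemma and dominated convergence, we use Lebesgue's differentiation theorem: if $g$ is locally integrable, then for almost every $x$ the average $|C|^{-1}\int_Cg$ tends to $g(x)$ as $|C|\to0$ through intervals $C$ containing $x$.

For an interval $C\subset I$ let

$$b(C):=\min_{a\in\mathbb R}\int_C(f-a)^2.$$

Clearly $b(C)\le b(C')$ when $C\subset C'$. The minimum is attained at $a=F(C)/|C|$. This remains true for unbounded $C$, where only $a=0$ gives a finite integral. Put

$$R_n(Q):=n^{2/3}\sum_{C\in Q}\Big(b(C)+\frac{F(C)}{n|C|}\Big). \tag{3.1}$$

Since $F(C)^2/|C|\le\int_Cf^2$, (1.1) gives

$$R_n(Q)-n^{-1/3}\int_If^2\ \le\ n^{2/3}\,\mathrm{MISE}(n,Q)\ \le\ R_n(Q). \tag{3.2}$$

It is therefore enough to prove both propositions with $R_n$ in place of $n^{2/3}\,\mathrm{MISE}$.

For bounded $C$, define $\theta(C)$ as the ratio of $b(C)$ to its usual approximation:

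$$b(C)=\theta(C)\,\frac{|C|^2}{12}\int_C(f')^2. \tag{3.3}$$

If the integral vanishes, then $f$ is constant on $C$, so $b(C)=0$ and we take $\theta(C):=1$.

**LEMMA.** *Under* (A), $0\le\theta(C)\le12$. *For almost every $x$ with $f'(x)\ne0$, we have $\theta(C)\to1$ as $|C|\to0$ through intervals $C$ containing $x$.*

**PROOF.** For $x,y\in C$, the Cauchy–Schwarz inequality gives $(f(y)-f(x))^2\le|C|\int_C(f')^2$. Integrating over $y$ yields $b(C)\le|C|^2\int_C(f')^2$, which is the first assertion.

Now let $f$ be differentiable at $x\in C$, and let $Y$ be uniform on $C$, so that $b(C)=|C|\operatorname{Var}f(Y)$. As $|C|\to0$, the variable $f(Y)$ differs uniformly by $o(|C|)$ from $f(x)+f'(x)(Y-x)$. Its standard deviation is thus $|f'(x)|\,|C|/\sqrt{12}+o(|C|)$, and $12\,b(C)/|C|^3\to f'(x)^2$. For almost every $x$, the average $|C|^{-1}\int_C(f')^2$ has the same limit. The ratio of these two quantities is $\theta(C)$. □

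Given a partition $Q_n$, let $C_n(x)$ be the cell containing $x$. When this cell is bounded, put

$$\theta_n(x):=\theta(C_n(x)),\qquad s_n(x):=\frac{1}{n^{1/3}|C_n(x)|}.$$

By (3.3), each bounded cell $C\in Q_n$ contributes to $R_n(Q_n)$ exactly

$$n^{2/3}\Big(b(C)+\frac{F(C)}{n|C|}\Big)=\int_C\Big(\frac{\theta_n\,(f')^2}{12\,s_n^2}+s_nf\Big). \tag{3.4}$$

Moreover, for any $\theta\ge0$ and at any point where $f'$ exists,

$$\inf_{s>0}\Big(\frac{\theta\,(f')^2}{12\,s^2}+sf\Big)=\kappa\,\theta^{1/3}|f'f|^{2/3}. \tag{3.5}$$

This is the arithmetic–geometric mean inequality for the three terms $\theta(f')^2/(12s^2)$, $sf/2$ and $sf/2$. Equality holds at $s^3=\theta(f')^2/(6f)$ if $\theta f'f\neq0$, and otherwise both sides of (3.5) are zero.

**PROOF OF PROPOSITION 1.** Let $L:=\liminf_n\inf_{Q\in\mathscr P}R_n(Q)$, which we may assume finite. Pass to a subsequence and choose partitions $Q_n$ with $R_n(Q_n)\to L$. By (3.1),

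$$b(C_n(x))\le n^{-2/3}R_n(Q_n)\to0. \tag{3.6}$$

This forces $|C_n(x)|\to0$ whenever $x$ is an interior point of $I$ with $f'(x)\ne0$. Indeed, for each small $r>0$, the continuous function $f$ is nonconstant on both $[x-r,x]$ and $[x,x+r]$, so $b$ is positive on both. If $|C_n(x)|>2r$, then $C_n(x)$ contains one of these two intervals. By (3.6) and the monotonicity of $b$, that can happen for only finitely many $n$.

Set $\theta_n:=0$ on unbounded cells. The lemma now shows that $\theta_n\to1$ almost everywhere on $\{f'\ne0\}$. By (3.4), (3.5) and Fatou's lemma,

$$L=\lim_n R_n(Q_n)\ \ge\ \liminf_n\ \kappa\int_I\theta_n^{1/3}|f'f|^{2/3}\ \ge\ \gamma.\qquad\square$$

**PROOF OF PROPOSITION 2.** Fix $K\ge1$. Let $g(x)$ be the point of $[1/K,K]$ nearest to $\{f'(x)^2/(6f(x))\}^{1/3}$, with $g(x):=K$ where $f(x)=0$. Then $g$ is measurable, and $g(x)$ minimizes the convex function $s\mapsto f'(x)^2/(12s^2)+sf(x)$ over $[1/K,K]$. Form $Q_n$ by cutting each block $\Delta$ into

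$$k(\Delta):=\Big\lceil n^{1/3}\int_\Delta g\Big\rceil$$

equal cells. Since $1\le k(\Delta)\le Kn^{1/3}w_n+1$, (2.3) shows that $Q_n\in\mathscr P(w_n,U_n)$ for all large $n$.

On $\Delta$ we have $s_n=k(\Delta)/(n^{1/3}w_n)$, and so

$$0\le s_n-\frac1{|\Delta|}\int_\Delta g\le\frac1{n^{1/3}w_n}.$$

By (2.3) and the differentiation theorem, $s_n\to g$ almost everywhere, and $1/K\le s_n\le K+1$ for large $n$. No cell is wider than $w_n$, so the lemma gives $\theta_n(f')^2\to(f')^2$ almost everywhere. Since $\theta_n\le12$, the integrand in (3.4) is bounded, for large $n$, by the integrable function $K^2(f')^2+(K+1)f$. Summing (3.4) over the cells and applying dominated convergence, we get

$$\limsup_{n\to\infty}\ \inf_{Q\in\mathscr P(w_n,U_n)}R_n(Q)\ \le\ \lim_{n\to\infty}R_n(Q_n)=\int_I\ \min_{1/K\le s\le K}\Big(\frac{(f')^2}{12\,s^2}+sf\Big).$$

The last integrand is at most $(f')^2/12+f$, and by (3.5) it decreases to $\kappa|f'f|^{2/3}$ as $K\to\infty$. Its integral therefore tends to $\gamma$. □
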